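# Generalized Least Squares Smoothing of a Varying-Coefficient Model With Longitudinal Data: Gaussian Efficiency Bounds and the Gain From Time-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

Wu, Chiang, and Hoover (1998) gave a normal limit for a kernel estimator of $\beta(t)$ in the model $Y(t)=X^T(t)\beta(t)+\varepsilon(t)$, under a growth restriction on the numbers $n_i$ of repeated measurements. We construct an estimator that uses an estimated within-subject covariance, and we find its normal limit for arbitrary $n_i$. We assume iid visit times, mean-square continuous covariates, a continuous error covariance plus measurement error, and a diverging number of subjects seen near $t$. If the errors are correlated at $t$, the limiting covariance is no larger than that of a kernel estimator with any subject weights. For Gaussian errors it is the local minimax bound for the kernel-smoothed coefficient, provided that the covariates are time-independent or the $n_i$ satisfy a weak balance condition.

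Time-dependent covariates can make this limit degenerate, and we determine the faster rate in a standard submodel. Suppose that each of $n$ subjects has $m$ visits, $n^\epsilon\le m\le n^{2-\epsilon}$, and that the errors are Gaussian with exponential correlation plus measurement error. The minimax rate for the twice differentiable coefficient of a binary Markov covariate is then $(nm)^{-2/5}$ up to $m=n^{4/11}$, then $n^{-1/2}m^{-1/8}$ up to $m=n^{4/3}$, and $n^{-2/5}m^{-1/5}$ thereafter. An asymptotically normal estimator attains it.

KEY WORDS: Asymptotic normality; Confidence interval; Local minimax bound; Phase transition; Within-subject correlation.

## 1. INTRODUCTION

Longitudinal data arise when $n$ independent subjects are followed over time. Subject $i$ is seen at times $t_{i1},\ldots,t_{in_i}$, and each visit yields an outcome $Y_{ij}$ and a covariate vector $X_i(t_{ij})\in R^{k+1}$. In cohort studies the $n_i$ can differ greatly, and the measurements on one subject are correlated. We put $N=\sum_i n_i$ and study the model

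$$Y_{ij}=X_i^T(t_{ij})\beta(t_{ij})+\varepsilon_{ij},\qquad \operatorname{cov}(\varepsilon_{ij},\varepsilon_{il})=\rho(t_{ij},t_{il})+\tau^2(t_{ij})1\{j=l\}.\tag{1}$$

Let $f$ be the density of the visit times, $\Gamma(t)=E[X(t)X^T(t)]$, and $\sigma^2(t)=\rho(t,t)+\tau^2(t)$. Values at a fixed time $t_0$ are written $f_0,\Gamma_0,\sigma_0^2,\tau_0^2$, and $\rho_0=\rho(t_0,t_0)$. For a kernel $K$, let $\mu_1=\int u^2K(u)\,du$ and $\mu_2=\int K^2(u)\,du$.

Wu, Chiang, and Hoover (1998), henceforth WCH, studied the local least squares estimator $\hat\beta(t_0)$ when the bandwidth and the design satisfy

$$h=h_0N^{-1/5},\qquad N^{-6/5}\sum_i n_i^2\to\lambda<\infty.\tag{2}$$

Their Theorem 1 gives $(Nh)^{1/2}\{\hat\beta(t_0)-\beta(t_0)\}$ a normal limit with covariance

$$D^*=(\sigma_0^2\mu_2/f_0+\lambda h_0\rho_0)\,\Gamma_0^{-1}.\tag{3}$$

Much subsequent work has relaxed (2) for estimators that ignore the correlation (see, e.g., Huang, Wu, and Zhou 2004; Zhang and Wang 2016; Chen and Yao 2017; Cai and Hu 2024; Shimizu 2025; Noack, Olma, and Rothe 2026). If each visit of subject $i$ receives weight $a_i/n_i$, with $\sum a_i=1$, the asymptotic covariance of a kernel estimator takes the form

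$$\sum_i a_i^2\Big\{\frac{\sigma_0^2\mu_2}{n_ihf_0}+\rho_0\Big\}\Gamma_0^{-1}.\tag{4}$$

Zhang and Wang (2018) optimized such weights for mean curves. No choice brings (4) below $\rho_0\Gamma_0^{-1}/n$. For a mean curve, Cai and Yuan (2011) showed that the resulting root-$n$ ceiling cannot be avoided.

A second line of work uses the correlation. For bounded $n_i$, Wang (2003) reduced the first term of (4), and Lin, Wang, Welsh, and Carroll (2004) related her estimator to generalized least squares splines. Li (2011) and Cheng, Honda, and Li (2016) estimated the covariance nonparametrically and obtained efficient estimators of constant coefficients, the latter with $\max n_i=O(n^{1/8})$. We know of no published efficiency theory for $\beta(t_0)$ that covers unbounded, unequal $n_i$ and time-dependent covariates.

This article develops such a theory. Theorems 1 and 2 remove (2) and replace both terms of (3). The new second term solves a variational problem that involves all subjects and the whole covariate path. Theorem 3 shows that, for Gaussian errors and under the conditions stated there, no estimator of the smoothed coefficient does better. The second term vanishes for covariates that are rough enough. For Gaussian errors with exponential correlation and equal $n_i$, Theorem 4 gives the normal limit and the minimax rate in that case. The rate has two phase transitions and no root-$n$ ceiling.

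The CD4 analysis of WCH illustrates the distinction. Preinfection CD4 level is fixed for each man, so its effect must be learned by comparing men. Smoking status changes over time, and each change allows a man to be compared with himself. The value of such comparisons is classical for constant coefficients (Diggle, Liang, and Zeger 1994). We quantify it for a coefficient curve.

Section 2 defines the estimator, and Section 3 gives its limit distribution. Section 4 treats confidence intervals and their optimality. Section 5 deals with rough time-dependent covariates. Three appendixes contain the proofs. All results are asymptotic and pointwise in $t_0$, and we report no numerical study.

## 2. ESTIMATION METHODS

### 2.1 Estimation Based on Generalized Least Squares

Let the visit times lie in $[0,1]$, fix $t_0\in(0,1)$, and put $W=[t_0-h,t_0+h]$. Define

$$\nu=\sum_i\min(1,n_ih),\qquad \ell(b)=\frac1h\int K\Big(\frac{t-t_0}{h}\Big)b(t)\,dt .$$

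The number $\nu$ has the order of the expected number of subjects seen in $W$, and $nh\le\nu\le n$. For a curve $b$, let $S_ib$ be the vector with entries $X_i^T(t_{ij})b(t_{ij})$. Let $\Sigma_i$ be the covariance matrix in (1), and write $\|w\|_M^2=w^TMw$.

Let $q_i$ be the number of visits of subject $i$ in $W$. Let $D_i$ be the diagonal matrix whose $j$th entry is $q_i$ if $t_{ij}\in W$ and $n_i$ otherwise. Cut $W$ into $\lceil\nu^{1/3}\rceil$ equal cells, and cut each of the two remaining intervals into $\lceil n^{1/3}\rceil$ equal cells. Let $\mathcal B$ be the space of $R^{k+1}$-valued functions that are linear on each cell.

Assign the subjects to groups $\mathcal G_1,\mathcal G_2$ by independent tosses of a fair coin, a device in the spirit of Schick (1986). Estimate $\Sigma_i$ by $\hat\Sigma_i$ from the group that does not contain $i$, as in Section 2.2. For a small $\eta>0$, put $\hat\Omega_i=\hat\Sigma_i+\eta D_i$. Our estimator is

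$$\tilde\beta=\tfrac12\{\ell(\check b_1)+\ell(\check b_2)\},\qquad \check b_r=\arg\min_{b\in\mathcal B}\sum_{i\in\mathcal G_r}\|Y_i-S_ib\|^2_{\hat\Omega_i^{-1}}.\tag{5}$$

Take any basis $\phi_1,\ldots,\phi_p$ of $\mathcal B$. Let $\Phi_i$ have columns $S_i\phi_s$, and let $L$ have columns $\ell(\phi_s)$. We estimate the covariance of $\tilde\beta$ by

$$\hat V=\frac14\sum_{r=1}^2L\Big(\sum_{i\in\mathcal G_r}\Phi_i^T\hat\Omega_i^{-1}\Phi_i\Big)^{-1}L^T .$$

These quantities are well defined with probability tending to 1.

*Remark 1.* The Cauchy–Schwarz inequality, applied separately inside and outside $W$, gives

$$\Big(\sum_j|w_j|\Big)^2\le2\|w\|^2_{D_i}.\tag{6}$$

Entrywise errors of size $o(\eta)$ in $\hat\Sigma_i$ are therefore negligible relative to $\hat\Omega_i$, however large $n_i$ is. The same inequality limits the influence of any one subject.

### 2.2 Estimation of the Covariance

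Label each subject's visits in random order, and cut $[0,1]$ into $G=\lceil\exp\{(\log\nu)^{1/2}\}\rceil$ equal bins. Within one group, regress $Y_{i1}$ on $X_i(t_{i1})$ separately in each bin, and use this fit to form residuals $\hat\varepsilon_{ij}$. Let $\hat\sigma^2$ be the bin average of $\hat\varepsilon_{i1}^2$. Let $\hat\rho$ be the average of $\hat\varepsilon_{i1}\hat\varepsilon_{i2}$ over each unordered pair of bins. The diagonal of $\hat\Sigma_i$ is read from $\hat\sigma^2$, and the other entries are read from $\hat\rho$.

If fewer than $\nu^{1/2}$ subjects have repeated visits, we keep only the first visit of every subject throughout the procedure, and $\hat\rho$ is not needed.

*Lemma 1.* Under Assumptions a and c–e of Section 3, the uniform errors of $\hat\sigma^2$ and, when it is used, $\hat\rho$ are $O_p\{G^{-1}+\omega(1/G)\}$, where

$$\omega(x)=\sup_{|s-t|\le x,\;u}\big\{|\rho(s,u)-\rho(t,u)|+|\tau^2(s)-\tau^2(t)|+E|X(s)-X(t)|^2\big\}.$$

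The proof is in Appendix A.

## 3. ASYMPTOTIC NORMALITY OF THE GENERALIZED LEAST SQUARES SMOOTHER

The numbers $n_i\ge1$ are nonrandom and may change with $n$. The letter $C$ denotes finite positive constants. We use the following conditions.

a. $h\to0$ and $\nu\to\infty$.

b. $K$ is Lipschitz on $R$ and vanishes outside $[-1,1]$, with $\int K=1$ and $\int uK(u)\,du=0$.

c. Subjects are independent. The $t_{ij}$ are iid with a continuous positive density $f$ on $[0,1]$. The $X_i$ are independent of the times and are copies of a jointly measurable, mean-square continuous process $X$. Moreover, $\sup_tE|X(t)|^4<\infty$, and every $\Gamma(t)$ is nonsingular.

d. Given the times and covariates, the errors have mean 0, covariance (1), and uniformly bounded moments of order $2+\delta$ for some $0<\delta\le2$. Here $\rho$ is a continuous covariance function, and $\tau^2\ge0$ is continuous.

e. $\beta$ is twice continuously differentiable on $[0,1]$.

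f. $\eta\to0$, $1/\eta=O(\log\nu)$, and $\omega(1/G)=o(\eta)$.

Assumption f holds whenever $\eta\to0$ slowly enough. If $\omega(x)=O(x^a)$ for some unknown $a>0$, then $\eta=1/\log\nu$ will do. Several of our smoothness conditions are global, whereas WCH state theirs at $t_0$, because (5) uses visits far from $t_0$. On the other hand, Assumption a is much weaker than (2).

Put $\Omega_i=\Sigma_i+\eta D_i$ and $Q(b)=\sum_iE\|S_ib\|^2_{\Omega_i^{-1}}$. Define the matrix $V_n$ by

$$A^TV_nA=\max_{b\in\mathcal B}\{2A^T\ell(b)-Q(b)\},\qquad A\in R^{k+1}.\tag{7}$$

*Theorem 1.* Let Assumptions a–f hold.

(i) The sequence $V_n^{-1/2}\{\tilde\beta-\ell(\beta)\}$ is tight. Each of its subsequential limits is a centered normal law whose covariance is at most the identity.

(ii) $V_n^{-1/2}\hat VV_n^{-1/2}$ tends to the identity in probability.

(iii) If $\rho_0>0$, then $V_n$ is at most $1+o(1)$ times the minimum of (4) over all weights.

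The proof is in Appendix A.

To identify the limit, suppose that $\tau^2>0$ on $[0,1]$. For a subject with $m$ visits, define

$$\kappa_m=E[(\Sigma_i^{-1})_{11}\mid t_{i1}=t_0],\qquad I_m(g)=E\|S_ig\|^2_{\Sigma_i^{-1}},\qquad g\in L^2[0,1].$$

The number $\kappa_m$ is the constant found by Wang (2003). It increases from $\sigma_0^{-2}$ to $\tau_0^{-2}$ as $m$ grows.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\rho$. If $X^T(\cdot)g(\cdot)$ almost surely agrees almost everywhere with a random element $z$ of $\mathcal H$, put $I_\infty(g)=E\|z\|_{\mathcal H}^2$. Otherwise put $I_\infty(g)=\infty$.

Every sequence of designs has a subsequence along which the following limits exist for all $m$ and for $M=1,2,\ldots,\infty$:

$$\frac\nu n\to\theta,\qquad \frac{\#\{i:n_i=m\}}n\to\pi_m,\qquad c_n(M)=\frac1\nu\sum_i\kappa_{n_i}\min(n_ih,M)\to c(M).\tag{8}$$

Let $\pi_\infty=1-\sum_m\pi_m$ and $c=\sup_{M<\infty}c(M)$, so that $0<c\le c(\infty)\le\infty$. When $\theta>0$, put $I(g)=\sum_{m\le\infty}\pi_mI_m(g)$ and define the matrix $P$ by

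$$A^TPA=\sup\{[A^Tg(t_0)]^2:I(g)\le1\}.\tag{9}$$

Appendix B shows that such curves $g$ have continuous versions and that $P\le\rho_0\Gamma_0^{-1}/\pi_\infty$. When $\theta=0$, put $P=0$. We add one condition.

g. $\tau^2>0$ on $[0,1]$, the limits (8) exist, and $c_n(\eta^{-2})\to c$.

The last requirement restricts only $\eta$. By a diagonal argument it holds for every design if $\eta\to0$ slowly enough. It holds for every $\eta\to0$ if $c=c(\infty)$.

*Theorem 2.* Under Assumptions a–g, $\nu\hat V\to V$ in probability and

$$\nu^{1/2}\{\tilde\beta-\ell(\beta)\}\to\mathcal N(0,V)\quad\text{in distribution},\qquad V=\frac{\mu_2}{cf_0}\,\Gamma_0^{-1}+\theta P.\tag{10}$$

Taylor's theorem gives $\ell(\beta)=\beta(t_0)+\frac12\mu_1h^2\beta''(t_0)+o(h^2)$. The bias is thus that of a local linear fit. In the range (2), the theorem takes the following form.

*Corollary 1.* Assume (2), Assumptions b–f, and $\tau^2>0$. Pass to a subsequence along which $N^{-1}\sum n_i\kappa_{n_i}\to\bar\kappa$, $N^{4/5}/n\to\lambda_*$, and the $\pi_m$ exist. Then

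$$(Nh)^{1/2}\{\tilde\beta-\beta(t_0)\}\to\mathcal N\Big(\tfrac12h_0^{5/2}\mu_1\beta''(t_0),\ \frac{\mu_2}{\bar\kappa f_0}\Gamma_0^{-1}+\lambda_*h_0P\Big).$$

Moreover, $1/\bar\kappa\le\sigma_0^2$ and $\lambda_*P\le\lambda\rho_0\Gamma_0^{-1}$, so each term is at most the corresponding term of (3).

Both results are proved in Appendix B.

*Remark 2.* Subjects who are never seen near $t_0$ can reduce the variance substantially. Take $k=0$, $X\equiv1$, and $\rho\equiv\tau^2\equiv1$. Then $\mathcal H$ consists of the constants, and $P^{-1}=\sum_{m\le\infty}\pi_m/(1+1/m)$. Suppose that one tenth of the subjects have $n_ih\to\infty$ and the others have one visit. The minimum of (4) is then asymptotic to $10/n$. Our asymptotic variance is $1/(.55n)$, which is smaller by a factor of 5.5.

*Remark 3.* Condition (2) alone does not make $\hat\beta(t_0)$ asymptotically normal, because one subject may dominate. Take $k=0$, $X\equiv1$, $\beta=0$, $f\equiv1$, $h_0=1$, $n_1\sim N^{3/5}$, and $n_i=2$ for $i>1$. Let $\varepsilon_{ij}$ be a subject-level random sign plus independent standard normal noise. Subject 1 contributes its sign, up to $o_p(1)$, to $(Nh)^{1/2}\hat\beta(t_0)$. The limit is that sign plus an independent $\mathcal N(0,2\mu_2)$ variable. Corollary 1 covers this design.

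## 4. ASYMPTOTIC CONFIDENCE REGIONS

### 4.1 Pointwise Confidence Intervals

Let $A\ne0$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. By Theorem 1, the interval

$$A^T\tilde\beta\pm z_{\alpha/2}(A^T\hat VA)^{1/2}\tag{11}$$

covers $A^T\ell(\beta)$ with asymptotic probability at least $1-\alpha$. Under Assumption g, the coverage tends to exactly $1-\alpha$ if $A^TVA>0$. If also $\nu h^4\to0$, the same is true with $A^T\beta(t_0)$ as the target. Alternatively, suppose that $|A^T\beta''|\le C_0$ for a known $C_0$. Adding $\frac12C_0h^2\int u^2|K(u)|\,du$ to the half-width then gives an asymptotically valid interval for $A^T\beta(t_0)$ under Assumptions a–f.

### 4.2 Optimality

The next result, of the type introduced by Hájek (1972), shows that (11) cannot be shortened. We consider two cases.

- Case 1: $c=c(\infty)$. Put $\rho_n=\rho$.
- Case 2: $X$ does not depend on time, and the $n_i$ are arbitrary. Put $\rho_n(s,t)=\rho(s,t)+\eta^{3/2}K\{(s-t_0)/h\}K\{(t-t_0)/h\}$.

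Appendix B shows that Case 1 holds whenever

$$N^{-2}\sum_in_i^2=O\{(Nh)^{-1}+n^{-1}\}.\tag{12}$$

This includes (2) and all designs in which the $n_i$ have a common order.

*Theorem 3.* Let Assumptions a–g and Case 1 or Case 2 hold, and suppose that $v=A^TVA>0$. For any $\alpha\in(0,1)$ and $\epsilon>0$, there are $B<\infty$ and continuous curves $b_n$ with $\sup_t|b_n(t)|=O(\nu^{-1/2})$ for which the following holds. Let $\Pr_{n,a}$ be the law of the data with coefficient $\beta+ab_n$ and Gaussian errors with covariance determined by $(\rho_n,\tau^2)$. Then every sequence of estimators $U_n$ satisfies

$$\limsup_n\inf_{|a|\le B}\Pr\nolimits_{n,a}\big\{|U_n-A^T\ell(\beta+ab_n)|\le z_{\alpha/2}(v/\nu)^{1/2}\big\}\le1-\alpha+\epsilon .$$

For $U_n=A^T\tilde\beta$, this probability tends to $1-\alpha$ uniformly in $|a|\le B$.

The proof is in Appendix B.

*Remark 4.* The competitors may be nonlinear and may know the covariance. They are compared as estimators of $\ell(\beta)$, that is, at a given smoothing bias, and the $b_n$ need not have bounded derivatives. We do not prove optimality when $X$ depends on time and $c<c(\infty)$.

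## 5. APPLICATION TO ROUGH TIME-DEPENDENT COVARIATES

When $A^TVA=0$, Theorem 2 says only that the stochastic error is $o_p(\nu^{-1/2})$. We now find the true rate under the exponential correlation used in the simulations of WCH, with measurement error added. Some coordinates of $X$ may be constant in time. For $u\in R^{k+1}$, let $u^\circ$ be the subvector that corresponds to the other coordinates. We assume the following.

S1. All $n_i$ equal $m$, where $n^\epsilon\le m\le n^{2-\epsilon}$ for some $\epsilon>0$.

S2. The errors are conditionally Gaussian, with $\rho(s,t)=\vartheta_1e^{-\vartheta_2|s-t|}$ and $\tau^2=\vartheta_3$ for unknown positive constants $\vartheta_1,\vartheta_2,\vartheta_3$.

S3. There is a $\gamma\in(0,2)$ such that, for all sufficiently close $s\ne t$ and all $u,v\in R^{k+1}$, the increment $\Delta=X(s)-X(t)$ satisfies

$$E|\Delta|^2\le C|s-t|^\gamma,\qquad E|\Delta|^4\le C|s-t|^{2\gamma-1},$$

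$$E\{\Delta^Tu+X^T(t)v\}^2\ge C^{-1}(|s-t|^\gamma|u^\circ|^2+|v|^2).$$

For $X=(1,X_1)^T$, Condition S3 holds with $\gamma=1$ if $X_1$ is a stationary two-state Markov chain with positive switching rates. It holds with general $\gamma$ if $X_1$ is stationary Gaussian with correlation $\exp(-|s-t|^\gamma)$. In both examples the cross term is $O(|s-t|^\gamma|u^\circ||v|)$ and hence negligible.

Let $A\neq0$ be supported on the time-dependent coordinates. Under S2, $\mathcal H$ is the Sobolev space $H^1[0,1]$ with an equivalent norm. Increments at lag $s$ of its elements have squared $L^2$ norm at most $Cs^2\|z\|_{\mathcal H}^2$. By S3, $I_\infty(g)<\infty$ therefore forces $g^\circ=0$, and so $A^TPA=0$.

Because the covariance is now parametric, we can drop the term $\eta D_i$. Using either group, put

$$\hat\vartheta_1=\hat\rho(0,0),\qquad \hat\vartheta_2=\log\{\hat\rho(0,0)/\hat\rho(0,1)\},\qquad \hat\vartheta_3=\hat\sigma^2(0)-\hat\rho(0,0).$$

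Let $\mathcal B'$ be the space of piecewise linear curves on a dyadic grid with mesh of order $N^{-1/3}$. Let $\check b$ be the generalized least squares fit over $\mathcal B'$ to all subjects, with covariances $\Sigma_i(\hat\vartheta)$. The estimator and its usual variance estimate are

$$\check\beta_A=A^T\ell(\check b),\qquad \check v=\sup_{b\in\mathcal B'}\Big\{2A^T\ell(b)-\sum_i\|S_ib\|^2_{\Sigma_i(\hat\vartheta)^{-1}}\Big\}.$$

Let $\mathcal F$ be the class of twice continuously differentiable curves with $|\beta'|,|\beta''|\le C_0$. Define

$$J=m^{1-\gamma/2},\qquad r_n^2=(nm)^{-4/5}+\min\{n^{-1}J^{-1/2},\,(nJ)^{-4/5}\}.$$

*Theorem 4.* Let Assumptions a–e and S1–S3 hold.

(i) Uniformly over $\mathcal F$, $\{\check\beta_A-A^T\ell(\beta)\}/\check v^{1/2}\to\mathcal N(0,1)$ in distribution, and

$$\check v=O_p\Big\{\frac1{nmh}+\frac1{n\max(J^{1/2},hJ)}\Big\}.$$

(ii) With the better of the bandwidths $(nm)^{-1/5}$ and $(nJ)^{-1/5}$, we have $\check\beta_A-A^T\beta(t_0)=O_p(r_n)$ uniformly over $\mathcal F$.

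(iii) For some $C$ and all large $n$, every estimator $U_n$ satisfies $\sup_{\mathcal F}\Pr\{|U_n-A^T\beta(t_0)|\ge r_n/C\}\ge1/4$.

The proof is in Appendix C. Table 1 gives the rates for a switching covariate such as smoking status.

*Table 1. Rates of Convergence When $\gamma=1$, Within the Range S1*

| Visits per subject | Best rate allowed by (4) | Minimax rate $r_n$ |
|---|---|---|
| $m\le n^{1/4}$ | $(nm)^{-2/5}$ | $(nm)^{-2/5}$ |
| $n^{1/4}\le m\le n^{4/11}$ | $n^{-1/2}$ | $(nm)^{-2/5}$ |
| $n^{4/11}\le m\le n^{4/3}$ | $n^{-1/2}$ | $n^{-1/2}m^{-1/8}$ |
| $m\ge n^{4/3}$ | $n^{-1/2}$ | $n^{-2/5}m^{-1/5}$ |

*Remark 5.* The third row has a simple interpretation. Each switch measures the coefficient at the switching time with variance of order $m^{-1/2}$. Averaging the switches within distance $w$ of $t_0$ gives variance $m^{-1/2}/(nw)$. Subjects who do not switch reveal the change in the coefficient over that distance, with variance $w/n$. The sum is smallest at $w=m^{-1/4}$.

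## APPENDIX A: ASYMPTOTIC NORMALITY

The discarding step of Section 2.2 alters fewer than $\nu^{1/2}$ subjects. It changes $\sum\min(1,n_ih)$, and the minimum of (4) when $\rho_0>0$, by factors $1+o(1)$. It leaves the $\pi_m$, the $c(M)$ with $M<\infty$, and the limit of $c_n(\eta^{-2})$ unchanged. When analyzing $\tilde\beta$, we may therefore assume that the number of subjects with repeated visits is either 0 or at least $\nu^{1/2}$.

*Proof of Lemma 1.* The number $G$ grows more slowly than any power of $\nu$. By Chebyshev's inequality and a union bound, with probability tending to 1 every bin, and every pair of bins that is used, contains at least $\nu^{1/3}$ subjects from each group. Condition on the times and groups, and put $q=1+\delta/2$.

For independent centered variables and $1\le q\le2$, von Bahr and Esseen (1965) proved that $E|\sum Z_i|^q\le2\sum E|Z_i|^q$. Apply this to products of two of the errors and covariate coordinates at the first two visits. The probability that any cell average differs from its conditional mean by more than $1/G$ is $O(G^{2+q}\nu^{-(q-1)/3})=o(1)$.

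Since $\beta$ oscillates by $O(1/G)$ on each bin, the binwise regression has uniform error $O_p(1/G)$. Replacing errors by residuals thus changes the cell averages by $O_p(1/G)$, uniformly. Finally, $\sigma^2$ and $\rho$ oscillate by $O\{\omega(1/G)\}$ on each cell. ∎

Define

$$\|b\|_*^2=\frac\nu h\int_W|b|^2+n\int_{W^c}|b|^2 .$$

Choose the basis $\phi_s$ to be orthonormal for $Q$, and put $M_i=\Phi_i^T\Omega_i^{-1}\Phi_i$. Then $\sum EM_i$ is the identity matrix $\mathbf I$, and $V_n=LL^T$.

*Lemma A.1.* For all $b\in L^2[0,1]$,

$$C^{-1}\|b\|_*^2\le Q(b)\le C\eta^{-1}\|b\|_*^2,\qquad \nu|\ell(b)|^2\le C\|b\|_*^2,\qquad C^{-1}\eta\mathbf I\le\nu V_n\le C\mathbf I.\tag{A.1}$$

Moreover,

$$\sum_iE(\operatorname{tr}M_i)^2\le C\eta^{-2}\nu^{-1/3}.\tag{A.2}$$

*Proof.* By (6), $\eta D_i\le\Omega_i\le CD_i$. Conditioning on which visits fall in $W$ gives

$$E\|S_ib\|^2_{D_i^{-1}}=\Pr(q_i\ge1)\frac{\int_Wb^T\Gamma bf}{\int_Wf}+\int_{W^c}b^T\Gamma bf .$$

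Since $\Pr(q_i\ge1)\asymp\min(1,n_ih)$, the bounds on $Q$ follow. The bound on $\ell$ is the Cauchy–Schwarz inequality. The bounds on $V_n$ follow from (7), using multiples of $A1_W$ for the lower one.

A linear function's squared maximum on a cell is at most $C$ times its mean square there. Hence $\sum_s\{x^T\phi_s(t)\}^2=\sup_{b\in\mathcal B,\,Q(b)\le1}\{x^Tb(t)\}^2$ is at most $C|x|^2\nu^{-2/3}$ on $W$ and at most $C|x|^2n^{-2/3}$ elsewhere. With $0/0=0$, it follows that

$$\operatorname{tr}M_i\le\frac C\eta\Big\{\frac{\nu^{-2/3}}{q_i}\sum_{t_{ij}\in W}|X_i(t_{ij})|^2+\frac{n^{-2/3}}{n_i}\sum_j|X_i(t_{ij})|^2\Big\}.$$

Jensen's inequality and Assumption c give $E(\operatorname{tr}M_i)^2\le C\eta^{-2}\{\nu^{-4/3}\Pr(q_i\ge1)+n^{-4/3}\}$. Summing proves (A.2). ∎

*Proof of Theorem 1.* By Lemma 1, Assumption f, and (6),

$$\max_i\|\Omega_i^{-1/2}\hat\Omega_i\Omega_i^{-1/2}-\mathbf I\|=o_p(1)\tag{A.3}$$

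in operator norm. The matrix $2\sum_{\mathcal G_r}M_i$ has mean $\mathbf I$. By (A.2), its expected squared Frobenius distance from $\mathbf I$ tends to 0. Therefore $\hat H_r=2\sum_{\mathcal G_r}\Phi_i^T\hat\Omega_i^{-1}\Phi_i$ satisfies $\|\hat H_r-\mathbf I\|=o_p(1)$. Because $\hat V=\frac12\sum_rL\hat H_r^{-1}L^T$, part (ii) follows.

Let $e$ be a unit vector, so that $u=L^TV_n^{-1/2}e$ is one too. For $i\in\mathcal G_r$, put

$$\hat w_i=\hat\Omega_i^{-1}\Phi_i\hat H_r^{-1}u,\qquad w_i=\Omega_i^{-1}\Phi_iu .$$

Then $\sum E\|w_i\|^2_{\Omega_i}=1$. By (A.3) and the convergence of $\hat H_r$, we have $\sum\|\hat w_i-w_i\|^2_{\Omega_i}=o_p(1)$.

Let $\psi$ be $\beta$ minus its linear interpolant in $\mathcal B$. Then $\|\psi\|_*^2\le C\nu^{-1/3}=o(\eta)$. Least squares reproduces elements of $\mathcal B$, so

$$e^TV_n^{-1/2}\{\tilde\beta-\ell(\beta)\}=\sum_i\hat w_i^T\varepsilon_i+\sum_i\hat w_i^TS_i\psi-e^TV_n^{-1/2}\ell(\psi).$$

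The second term is $O_p\{Q(\psi)^{1/2}\}=o_p(1)$, and the third is $O(\eta^{-1/2}\|\psi\|_*)=o(1)$.

Condition on the groups, all times and covariates, and the outcomes outside $\mathcal G_r$. The sum $\sum_{\mathcal G_r}(\hat w_i-w_i)^T\varepsilon_i$ then has mean 0 and variance $o_p(1)$, because $\Sigma_i\le\Omega_i$. Consequently,

$$e^TV_n^{-1/2}\{\tilde\beta-\ell(\beta)\}=\sum_iw_i^T\varepsilon_i+o_p(1).\tag{A.4}$$

The summands are independent and centered, with total variance at most 1. By (6), $(\sum_j|w_{ij}|)^2\le2\eta^{-1}u^TM_iu$. The inequalities of Minkowski and Hölder, together with $\sum Eu^TM_iu=1$, give

$$\sum_iE|w_i^T\varepsilon_i|^{2+\delta}\le C\eta^{-1-\delta/2}\Big\{\sum_iE(u^TM_iu)^2\Big\}^{\delta/2}\le C\eta^{-1-3\delta/2}\nu^{-\delta/6}\to0 .$$

Lyapunov's theorem and the Cramér–Wold device prove (i).

For (iii), note that any random vectors $w_i$ satisfy

$$Q(b)\ge2\sum_iEw_i^TS_ib-\sum_iE\|w_i\|^2_{\Omega_i}.\tag{A.5}$$

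Take $w_{ij}=a_iK\{(t_{ij}-t_0)/h\}A^T\Gamma^{-1}(t_{ij})X_i(t_{ij})/\{n_ihf(t_{ij})\}$ with $|A|=1$. Then $\sum Ew_i^TS_ib=A^T\ell(b)$, so $A^TV_nA\le\sum E\|w_i\|^2_{\Omega_i}$. Separating diagonal and off-diagonal terms gives, uniformly in $i$ and $A$,

$$E\|w_i\|^2_{\Sigma_i}\le\{1+o(1)\}a_i^2\Big\{\frac{\sigma_0^2\mu_2}{n_ihf_0}+\rho_0\Big\}A^T\Gamma_0^{-1}A .$$

The remaining term is $\eta E\|w_i\|^2_{D_i}\le C\eta a_i^2Eq_i^2/(n_ih)^2\le C\eta a_i^2\{1+1/(n_ih)\}$, which is of smaller order. ∎

These proofs use only two properties of $\beta$, which may therefore depend on $n$:

$$\beta\text{ oscillates by }O(1/G)\text{ on each bin},\qquad \inf_{b\in\mathcal B}\|\beta-b\|_*^2=o(\eta).\tag{A.6}$$

## APPENDIX B: THE LIMITING COVARIANCE AND ITS OPTIMALITY

### B.1 Preliminaries

Write $\Sigma_i=R_i+T_i$, where $R_i$ comes from $\rho$ and $T_i$ is diagonal. Let $K_i$ be the vector with entries $K\{(t_{ij}-t_0)/h\}$. Fix $A\ne0$, and put $a_0=A^T\Gamma_0^{-1}A$ and $\xi_i=A^T\Gamma_0^{-1}X_i(t_0)$. Then $E\xi_i^2=a_0$, and $E[\xi_iX_i(t)]\to A$ as $t\to t_0$.

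The number $1/(\Sigma_i^{-1})_{11}$ is the mean squared error of the best linear predictor of $\varepsilon_{i1}$ from the other errors. When $t_{i1}=t_0$, it is at least $\tau_0^2$ and decreases as visits are added. Averaging the other visits within distance $d$ of $t_0$ shows that its limit is almost surely at most $\tau_0^2+2\omega(d)$. Hence $\kappa_m\uparrow\tau_0^{-2}$.

For a positive definite $\Lambda$, we use the representation

$$\|y\|^2_{(R_i+\Lambda)^{-1}}=\min_{z\in\mathcal H}\big\{\|z\|^2_{\mathcal H}+\|y-(z(t_{ij}))_j\|^2_{\Lambda^{-1}}\big\}\tag{B.1}$$

(cf. Kimeldorf and Wahba 1970). To verify it, put $w=(R_i+\Lambda)^{-1}y$. The Cauchy–Schwarz inequality applied to $w^Ty$ gives one direction, and $z=\sum_jw_j\rho(t_{ij},\cdot)$ gives equality.

For a bounded measurable process $\zeta$ on the probability space of $X$, put

$$H(\zeta,g)=E\Big\{2\int\zeta X^Tg-\iint\zeta(s)\rho(s,t)\zeta(t)\,ds\,dt\Big\}.$$

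Then

$$I_\infty(g)\le\sup_\zeta H(\zeta,g).\tag{B.2}$$

Indeed, suppose that the supremum $s$ is finite. Rescaling $\zeta$ shows that the map $\int\zeta(t)\rho(t,\cdot)\,dt\mapsto E\int\zeta X^Tg$ is a linear functional of norm at most $s^{1/2}$ on a space of square integrable $\mathcal H$-valued variables. Its Riesz representer $z$ satisfies $E\|z\|_{\mathcal H}^2\le s$ and $E\int\zeta z=E\int\zeta X^Tg$ for all $\zeta$. Thus $z=X^Tg$ almost everywhere.

Since $\nu\le nmh+\#\{i:n_i>m\}$ for every $m$, we have $\pi_\infty\ge\theta$. If $\theta>0$ and $I(g)<\infty$, then $g(t)=\Gamma^{-1}(t)E[X(t)z(t)]$ almost everywhere. We use this version of $g$. Because $\|\rho(s,\cdot)-\rho(t,\cdot)\|_{\mathcal H}^2\le2\omega(|s-t|)$, it satisfies

$$|g(s)-g(t)|^2\le C\omega(|s-t|),\qquad [A^Tg(t_0)]^2\le a_0\rho_0I_\infty(g).\tag{B.3}$$

In particular, (9) is a squared dual norm, and $P\le\rho_0\Gamma_0^{-1}/\pi_\infty$.

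### B.2 Two Lemmas

*Lemma B.1.* Under Assumptions a–g, $\limsup\nu A^TV_nA\le A^TVA$.

*Proof.* Let $b_n^*$ maximize $2\nu^{1/2}A^T\ell(b)-Q(b)$ over $\mathcal B$. Then

$$x_n:=\nu A^TV_nA=Q(b_n^*)=\nu^{1/2}A^T\ell(b_n^*).$$

By (A.1), $\|b_n^*\|_*$ is bounded. Since $\nu\ge nh$, the sequence $n^{1/2}b_n^*$ is bounded in $L^2$. Pass to a subsequence along which $x_n$ tends to its upper limit $x$ and $n^{1/2}b_n^*$ tends weakly to some $g$.

We apply (A.5) with $w_i=su_i+v_i$, where $s$ is real and $u_i,v_i$ are defined below. Fix integers $M$ and $m$, a small $d>0$, and a process $\zeta$. Call subject $i$ *small* if $n_i\le m$ and *large* otherwise. A term is *negligible* if it vanishes when $n\to\infty$ and then $m\to\infty$. Constants may depend on $M$, $s$, and $\zeta$, but not on $d$.

*Local weights for small subjects.* Put $u_i=\nu^{-1/2}\xi_i\Sigma_i^{-1}K_i$. The entries of $\Sigma_i^{-1}$ are bounded continuous functions of the times, and $\nu^{1/2}h^{-1}\int_W|b_n^*|$ is bounded. Separating diagonal and off-diagonal entries gives, for fixed $m$,

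$$Eu_i^TS_ib_n^*=\nu^{-1}n_ih\kappa_{n_i}f_0\{x+o(1)\}+O\{h(n\nu)^{-1/2}\},$$

$$E\|u_i\|^2_{\Omega_i}=\nu^{-1}n_ih\kappa_{n_i}f_0a_0\mu_2\{1+o(1)\}.$$

The $O$ terms sum to $O(h^{1/2})$. If $\theta>0$, the entire contribution of the small subjects to these sums is $o(1)$.

*Local weights for large subjects.* Let $B_d=[t_0+d,t_0+2d]$, which is disjoint from $W$ for large $n$. Put

$$e_{ij}=\frac{1\{t_{ij}\in B_d\}}{n_i\,d\,f(t_{ij})},\qquad p_i=\min\Big(1,\frac M{n_ih}\Big),\qquad u_i=\frac{p_i\xi_i}{\nu^{1/2}\tau_0^2}\{K_i-(1^TK_i)e_i\}.$$

Let $y_d=d^{-1}\int_{B_d}E[\xi_1X_1^T(t)]g(t)\,dt$. Independence of the times and weak convergence give, uniformly in $i$,

$$Eu_i^TS_ib_n^*=\nu^{-1}\tau_0^{-2}\min(n_ih,M)f_0\{x-(1-n_i^{-1})\theta^{1/2}y_d+o(1)\}.$$

Now $\nu^{-1}\sum p_i^2Eq_i^2\le C$. Expanding $q_i^2$ as a sum over pairs of visits and conditioning on each pair gives

$$E\big[q_i^2\{(1-1^Te_i)^2+|e_i|^2\}\big]\le CEq_i^2/(n_id).$$

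Subtracting $\rho(t_0,\cdot)$ from each $\rho(t_{ij},\cdot)$ and using the triangle inequality in $\mathcal H$ gives

$$\|K_i-(1^TK_i)e_i\|_{R_i}\le Cq_i\{\omega(2d)^{1/2}+|1-1^Te_i|\}.$$

Thus, up to negligible terms, the sums over large subjects satisfy

$$\sum E\|u_i\|^2_{R_i}\le C\omega(2d),\qquad \sum E\|u_i\|^2_{T_i}\le\frac{a_0\mu_2f_0}{\nu\tau_0^2}\sum\min(n_ih,M).$$

The sum $\eta\sum E\|u_i\|^2_{D_i}$ is at most $C\eta/d$ and is negligible.

Since $\kappa_m\to\tau_0^{-2}$, combining small and large subjects gives, up to negligible terms,

$$\sum_iEu_i^TS_ib_n^*=f_0c(M)(x-\theta^{1/2}y_d),\qquad \sum_iE\|u_i\|^2_{\Omega_i}\le a_0\mu_2f_0c(M)+C\omega(2d).$$

*Global weights.* If $\theta=0$, put $v_i=0$ and read $I_\zeta$ and $I(g)$ below as 0. Otherwise put $v_i=n^{-1/2}\Sigma_i^{-1}S_ig$ for small subjects. For large subjects put $v_{ij}=n^{-1/2}\zeta_i(t_{ij})/\{n_if(t_{ij})\}$, where $(X_i,\zeta_i)$ is a copy of $(X,\zeta)$ independent of the times. By weak convergence,

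$$n\{2Ev_i^TS_ib_n^*-E\|v_i\|^2_{\Omega_i}\}=\begin{cases}I_{n_i}(g)+o(1),& n_i\le m,\\ H(\zeta,g)+O(1/m)+o(1),& n_i>m.\end{cases}$$

The average over $i$ therefore has the iterated limit $I_\zeta=\sum_{l<\infty}\pi_lI_l(g)+\pi_\infty H(\zeta,g)$.

Over large subjects, $\sum E\|v_i\|^2_{R_i}\le C$ and $\sum E\|v_i\|^2_{T_i+\eta D_i}\le C(m^{-1}+\eta)$. Over small subjects, $\sum E\|u_i\|^2_{\Omega_i}\to0$ when $\theta>0$. By the Cauchy–Schwarz inequality, $|\sum Eu_i^T\Omega_iv_i|$ is at most $C\omega(2d)^{1/2}$ plus a negligible term.

*Conclusion.* Inequality (A.5) now yields

$$x\ge f_0c(M)\{2s(x-\theta^{1/2}y_d)-s^2a_0\mu_2\}+I_\zeta-C\omega(2d)^{1/2}.$$

Take $s=0$, let $d\to0$, and use (B.2). This shows that $I(g)\le x$. If $\theta>0$, then $g$ is continuous and $y_d\to y=A^Tg(t_0)$. If $\theta=0$, put $y=0$.

Next let $d\to0$ for general $s$, and optimize over $s$ and $\zeta$. With $v_M=a_0\mu_2/\{f_0c(M)\}$, we get

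$$x\ge(x-\theta^{1/2}y)^2/v_M+I(g).$$

Since $y^2\le A^TPA\cdot I(g)$, the Cauchy–Schwarz inequality gives $x^2\le(v_M+\theta A^TPA)x$. Letting $M\to\infty$ completes the proof. ∎

Next take $g$ with $I(g)<\infty$, or $g=0$ if $\theta=0$. Put $v_*=a_0\mu_2/(cf_0)$ and

$$b_n=n^{-1/2}g+\bar b_n,\qquad \bar b_n(t)=\frac{\Gamma_0^{-1}A}{\nu^{1/2}cf_0}K\Big(\frac{t-t_0}h\Big).\tag{B.4}$$

Then $\nu^{1/2}A^T\ell(b_n)\to\theta^{1/2}A^Tg(t_0)+v_*$. The cells of $\mathcal B$ are eventually shorter than $1/G$. By (B.3) and the Lipschitz property of $K$,

$$\inf_{b\in\mathcal B}\|b_n-b\|_*^2\le C\{\omega(1/G)+\nu^{-2/3}\}=o(\eta).\tag{B.5}$$

*Lemma B.2.* Under Assumptions a–g,

$$\limsup_n\sum_iE\|S_ib_n\|^2_{(\Sigma_i+\Lambda_i)^{-1}}\le I(g)+v_*$$

for $\Lambda_i=\eta D_i$ and for $\Lambda_i=\eta D_i/2$. The same bound holds for $\Lambda_i=0$ in Case 1 and for $\Lambda_i=\eta^{3/2}K_iK_i^T$ in Case 2.

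*Proof.* If $c=\infty$, then $\bar b_n=0$ and the terms involving it are absent. For $n_i\le m$, drop $\Lambda_i$ and expand the square. The $i$th term is at most

$$n^{-1}I_{n_i}(g)+\nu^{-1}(v_*/c)n_ih\{\kappa_{n_i}+o(1)\}+O\{h(n\nu)^{-1/2}\}.$$

For $n_i>m$, use (B.1) with $z=n^{-1/2}X_i^Tg$. The $i$th term is at most

$$n^{-1}I_\infty(g)+E\|S_i\bar b_n\|^2_{(T_i+\Lambda_i)^{-1}}.$$

The last expectation is at most $\nu^{-1}(v_*/c)\tau_0^{-2}n_ih\{1+o(1)\}$.

For the nonzero choices of $\Lambda_i$, this expectation is also at most $C\nu^{-1}\eta^{-3/2}$. For multiples of $D_i$, this follows from the first display in the proof of Lemma A.1. In Case 2, it follows because $S_i\bar b_n$ is proportional to $\xi_iK_i$ and $K_i^T(T_i+\eta^{3/2}K_iK_i^T)^{-1}K_i\le\eta^{-3/2}$. For these choices we may therefore replace $n_ih$ by $\min(n_ih,\eta^{-2})$.

Sum over $i$, and use $c_n(\eta^{-2})\to c$ or, in Case 1, $c_n(\infty)\to c$. The upper limit is at most

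$$\sum_{l\le m}\pi_lI_l(g)+\Big(1-\sum_{l\le m}\pi_l\Big)I_\infty(g)+\frac{v_*}{\tau_0^2\kappa_m}.$$

Let $m\to\infty$. ∎

### B.3 Proofs of the Main Statements

*Proof of Theorem 2.* By (A.1) and (B.5), replacing $b_n$ by its approximation in $\mathcal B$ changes $Q(b_n)$ and $\nu^{1/2}\ell(b_n)$ by $o(1)$. Hence (7) and Lemma B.2 give

$$\liminf\nu A^TV_nA\ge v_*+\sup_g\{2\theta^{1/2}A^Tg(t_0)-I(g)\}=A^TVA.\tag{B.6}$$

With Lemma B.1, this proves $\nu V_n\to V$, and Theorem 1(ii) gives $\nu\hat V\to V$. Inequality (B.6) also holds for the matrix $V_n'$ defined by (7) with $\eta/2$ in place of $\eta$.

By (A.4), $\nu^{1/2}A^T\{\tilde\beta-\ell(\beta)\}=\sum w_i^T\varepsilon_i+o_p(1)$, where now $w_i=\Omega_i^{-1}S_ib_n^*$. The variance $s_n^2$ of this sum is at most $x_n=\nu A^TV_nA$. On $\mathcal B$ we have $\sum Ew_i^TS_ib=\nu^{1/2}A^T\ell(b)$. Thus (A.5), applied with $\eta/2$, gives

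$$\nu A^TV_n'A\le\sum_iE\|w_i\|^2_{\Sigma_i+\eta D_i/2}=(x_n+s_n^2)/2 .$$

Therefore $s_n^2\to A^TVA$. The Lyapunov bound of Appendix A completes the proof. ∎

*Proof that (12) implies $c=c(\infty)$.* The Cauchy–Schwarz inequality gives $(Nh)^2\le\nu\sum_i(n_ih+n_i^2h^2)$, that is,

$$\nu^{-1}\le(Nh)^{-1}+N^{-2}\sum_in_i^2.\tag{B.7}$$

We may assume that $Nh/n$ is bounded or tends to infinity. In the first case, $h\sum n_i^2\le CN$ and $Nh\le C\nu$. Hence $c_n(\infty)-c_n(M)\le Ch^2\sum n_i^2/(M\nu)\le C/M$. In the second case, $\sum n_i^2\le CN^2/n$. By the Paley–Zygmund inequality, a fixed positive fraction of subjects have $n_i\ge N/(2n)$. Then $c(M)\ge M/C$, so $c=\infty$. ∎

*Proof of Corollary 1.* By (2) and (B.7), $1\le Nh/\nu\le C$, and (12) holds. Along any further subsequence on which (8) holds and $Nh/\nu\to r$, we have $c=r\bar\kappa$ and $\theta=\lambda_*h_0/r$. Theorem 2 gives the stated limit, which does not depend on $r$. Clearly $\bar\kappa\ge\sigma_0^{-2}$.

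If $\lambda_*>0$, then $N/n\to\infty$. For each $m$, the Cauchy–Schwarz inequality then gives $N^2\{1+o(1)\}\le\#\{i:n_i>m\}\sum n_i^2$. Hence $\lambda_*\le\pi_\infty\lambda$, and the bound on $P$ finishes the proof. ∎

*Proof of Theorem 3.* Use the curves (B.4). Put $x=\theta^{1/2}A^Tg(t_0)+v_*$ and $\iota=I(g)+v_*$. Given $v'\in(0,v)$, choose $g$ so that $2x-\iota\ge v'$. Then $x>0$ and $\iota\le x^2/v'$.

Given the times and covariates, the family $\Pr_{n,a}$ has a sufficient statistic $Z\sim\mathcal N(a,1/\hat\iota)$, where $\hat\iota$ is the conditional Fisher information. Lemma B.2 gives $\limsup E\hat\iota\le\iota$. Let $\Psi$ be the distribution function of the absolute value of a standard normal variable. Every possibly randomized estimator $\hat a$ satisfies, conditionally,

$$\frac1{2B}\int_{-B}^B\Pr\nolimits_{n,a}(|\hat a-a|\le r)\,da\le\Psi(r\hat\iota^{1/2})+\frac rB .$$

To see this, integrate first over $a$ for a fixed value of $Z$. If $|Z|\le B$, the integral is at most $\Psi(r\hat\iota^{1/2})$. Otherwise it is at most $2r$ times the $\mathcal N(0,1/\hat\iota)$ density at $|Z|-B$. When $\hat\iota=0$, the bound is immediate.

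The function $u\mapsto\Psi(ru^{1/2})$ is concave. Convert $U_n$ into an estimator of $a$ and apply Jensen's inequality. The upper limit in the theorem is at most

$$\Psi\{z_{\alpha/2}(v/v')^{1/2}\}+z_{\alpha/2}v^{1/2}/(xB).$$

Take $v'$ close to $v$ and then $B$ large.

For attainment, let $|a_n|\le B$. The curves $\beta+a_nb_n$ satisfy (A.6), by (B.5) and because $\nu^{-1/2}=o(1/G)$. In Case 2 the covariance entries change by $O(\eta^{3/2})=o(\eta)$. By (6), the change is at most $C\eta^{1/2}\Omega_i$. Thus (A.3) and (A.4) persist, and the limit of $s_n^2$ is unchanged. ∎

## APPENDIX C: PROOF OF THEOREM 4

Let $\hat Q(b)=\sum_i\|S_ib\|^2_{\Sigma_i^{-1}}$, and let $\|\cdot\|$ denote the $L^2$ norm. Cut $[0,1]$ into dyadic bins $B_1,B_2,\ldots$ of length $d\asymp m^{-1/2}$.

*Lemma C.1.* With probability tending to 1, every $b\in\mathcal B'$ satisfies

$$[A^T\ell(b)]^2\le C\min\Big\{\frac1{nmh}+\frac1{nJ^{1/2}},\ \frac1{nhJ}\Big\}\hat Q(b).\tag{C.1}$$

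*Proof.* For a vector $y$ indexed by the visits of subject $i$, put

$$F_i(y)=d\sum_a\ \sum_{t_{ij}\in B_a,\ t_{il}\in B_{a+2}}(y_j-y_l)^2 .$$

By Chernoff's inequality and $m\ge n^\epsilon$, with probability tending to 1 no subject has more than $Cm^{1/2}$ visits in any bin. On this event, $F_i(y)\le C|y|^2$. If $y_j=z(t_{ij})$ with $z\in\mathcal H$, then $F_i(y)\le Cd^2m\|z'\|^2\le C\|z\|^2_{\mathcal H}$. By (B.1),

$$\sum_iF_i(S_ib)\le C\hat Q(b).\tag{C.2}$$

We next bound the left side from below by a lower-tail argument of the kind used by Oliveira (2016). Take the finer of the two dyadic grids. Its mesh is $d'\asymp\min(d,N^{-1/3})$. For cells $\mathcal I\subset B_a$ and $\mathcal I'\subset B_{a+2}$ of this grid, let $\Xi_i(b)$ be the part of $F_i(S_ib)$ that comes from $\mathcal I\times\mathcal I'$. It is a nonnegative quadratic form in at most $4(k+1)$ coefficients.

Write $y(t)=X^T(t)b(t)$, and put

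$$\Pi(s,t)=d^\gamma\{|b^\circ(s)|^2+|b^\circ(t)|^2\}+|b(s)-b(t)|^2 .$$

On $\mathcal I\times\mathcal I'$ we have $d\le|s-t|\le3d$ and $y(s)-y(t)=\Delta^Tb(s)+X^T(t)\{b(s)-b(t)\}$. Condition S3 therefore gives

$$E\{y(s)-y(t)\}^2\ge\Pi/C,\qquad E\{y(s)-y(t)\}^4\le C\Pi^2/d.\tag{C.3}$$

The function $\Pi$ is a nonnegative quadratic polynomial on $\mathcal I\times\mathcal I'$, so its maximum is at most $C$ times its average. The number of a subject's pairs of visits in $\mathcal I\times\mathcal I'$ has mean of order $(md')^2$ and second moment at most $C\{md'+(md')^2\}^2$. Conditioning on the cells that contain the visits gives $E\Xi_i^2\le\chi(E\Xi_i)^2$, where

$$\chi=Cd^{-1}\{1+(md')^{-2}\}\le C(m^{1/2}+n^{2/3}).$$

By S1, $n/\chi$ exceeds a positive power of $n$ for large $n$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in Chernoff's method gives, for each fixed $b$,

$$\Pr\Big\{\sum_i\Xi_i(b)<\tfrac12nE\Xi_1(b)\Big\}\le e^{-n/(8\chi)}.$$

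For each pair of cells, choose coordinates in which $nE\Xi_1$ is the identity form. Null directions can be discarded, since $\Xi_i$ vanishes on them almost surely. There are at most $Cn^2$ pairs. By Markov's inequality, all the forms $\sum_i\Xi_i$ have trace at most $n^3$ with probability tending to 1. Each unit sphere has an $n^{-4}$-net of polynomial size. A union bound then shows that, with probability tending to 1, $\sum_i\Xi_i\ge\frac14nE\Xi_1$ for all pairs and all $b\in\mathcal B'$.

Put $u=A^Tb$, so that $|u|\le|A||b^\circ|$. Let $\bar u_a$ be its average on $B_a$, and let $\bar u$ be the resulting step function. Summing over pairs of cells and using (C.2) and (C.3) gives

$$J\|u\|^2+m\|u-\bar u\|^2+d^{-1}\sum_a(\bar u_{a+2}-\bar u_a)^2\le C\hat Q(b)/n.\tag{C.4}$$

Since $|A^T\ell(b)|\le Ch^{-1/2}\|u\|$, the second bound in (C.1) follows.

For the first bound, telescope $\bar u_a^2$ along the even bins and along the odd bins. This gives

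$$\max_a\bar u_a^2\le Cd\sum_a\bar u_a^2+2\Big(\sum_a\bar u_a^2\Big)^{1/2}\Big\{\sum_a(\bar u_{a+2}-\bar u_a)^2\Big\}^{1/2}\le\frac{C\hat Q(b)}{nJ^{1/2}},$$

where we used $d\sum\bar u_a^2\le\|u\|^2$ and (C.4). Finally, $|A^T\ell(b)|\le Ch^{-1/2}\|u-\bar u\|+C\max_a|\bar u_a|$. ∎

*Proof of (i) and (ii).* Condition on times and covariates for which (C.1) holds, and stack the subjects. By (C.1), the affine set

$$\{w:w^TSb=A^T\ell(b)\text{ for all }b\in\mathcal B'\}$$

is nonempty. Let $w(\vartheta)$ minimize $\|w\|_{\Sigma(\vartheta)}$ over this set. By the Gauss–Markov theorem, $\check\beta_A=w(\hat\vartheta)^TY$ and $\check v=\|w(\hat\vartheta)\|^2_{\Sigma(\hat\vartheta)}$. Let $v^\circ$ be the corresponding variance at the true $\vartheta$. It is at most the factor that multiplies $\hat Q(b)$ in (C.1).

The spectral density of $\rho$ is $\vartheta_1\vartheta_2/\{\pi(\vartheta_2^2+x^2)\}$. Its logarithm is locally Lipschitz in $\vartheta$, uniformly in $x$. For $\vartheta',\vartheta''$ near $\vartheta$, the corresponding matrices therefore satisfy

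$$\pm(\Sigma'-\Sigma'')\le C|\vartheta'-\vartheta''|\,\Sigma'.$$

The difference $e=w''-w'$ satisfies $e^T\Sigma'w'=e^T\Sigma''w''=0$. Hence $\|e\|^2_{\Sigma'}=e^T(\Sigma'-\Sigma'')w''$, and so $\|e\|_\Sigma\le C|\vartheta'-\vartheta''|(v^\circ)^{1/2}$.

Thus $w(\vartheta')^T\varepsilon/(v^\circ)^{1/2}$ is a Gaussian process in three parameters whose increments have standard deviation at most $C|\vartheta'-\vartheta''|$. By the entropy bound of Dudley (1967), its expected oscillation on a ball of radius $x$ is at most $Cx$. Lemma 1 and its proof show that $\hat\vartheta$ is consistent, uniformly over $\mathcal F$. It follows that $\check v/v^\circ\to1$ in probability and that $w(\hat\vartheta)^T\varepsilon/\check v^{1/2}\to\mathcal N(0,1)$.

The error $\psi$ of interpolating $\beta$ in $\mathcal B'$ is $O(N^{-2/3})$ uniformly. Therefore $\hat Q(\psi)=O_p(N^{-1/3})$, and $w(\hat\vartheta)^TS\psi=o_p(\check v^{1/2})$. Taking constant curves in the definition of $\check v$ gives $1/\check v=O_p(N)$, so $\ell(\psi)=o_p(\check v^{1/2})$ as well. This proves (i). Adding the bias $O(h^2)$ at the two stated bandwidths proves (ii).

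*Proof of (iii).* The Kullback–Leibler divergence between the laws with coefficients $b$ and 0 is $E\hat Q(b)/2$. For a smooth $b$ supported near $t_0$, we claim that

$$E\hat Q(b)\le Cn\min\{m\|b\|^2,\ \|b'\|^2+J\|b\|^2\}.\tag{C.5}$$

The first bound follows from $\Sigma_i\ge\vartheta_3\mathbf I$. For the second, put $y=X^Tb$, extended by 0, and take $z(t)=d^{-1}\int_0^dy(t+s)\,ds$ in (B.1). By S3,

$$E\|y(\cdot+s)-y\|^2\le C(s^2\|b'\|^2+s^\gamma\|b\|^2).$$

Since $z'(t)=\{y(t+d)-y(t)\}/d$, both $E\|z\|^2_{\mathcal H}$ and $mE\|y-z\|^2$ are at most $C(\|b'\|^2+J\|b\|^2)$. This proves (C.5).

Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$. Take $b(t)=\epsilon_0aA\varphi\{(t-t_0)/w\}$ with either

$$w=(nm)^{-1/5},\quad a=w^2,\qquad\text{or}\qquad w=\max\{J^{-1/2},(nJ)^{-1/5}\},\quad a=(nJw)^{-1/2}.$$

In both cases $w\to0$ and $a\le w^2$. For a small fixed $\epsilon_0$, we have $b\in\mathcal F$ and, by (C.5), $E\hat Q(b)\le1$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. Every estimator therefore has error at least $\epsilon_0a|A|^2/2$, with probability at least $1/4$, under one of them. The two values of $a^2$ sum to $r_n^2$, which proves (iii). ∎

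## REFERENCES

Cai, L., and Hu, Q. (2024), "From Sparse to Dense Functional Data: Phase Transitions From a Simultaneous Inference Perspective," arXiv:2401.17646.

Cai, T. T., and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *The Annals of Statistics*, 39, 2330–2355.

Chen, Y., and Yao, W. (2017), "Unified Inference for Sparse and Dense Longitudinal Data in Time-Varying Coefficient Models," *Scandinavian Journal of Statistics*, 44, 268–284.

Cheng, M.-Y., Honda, T., and Li, J. (2016), "Efficient Estimation in Semivarying Coefficient Models for Longitudinal/Clustered Data," *The Annals of Statistics*, 44, 1988–2017.

Diggle, P. J., Liang, K. Y., and Zeger, S. L. (1994), *Analysis of Longitudinal Data*, Oxford, U.K.: Oxford University Press.

Dudley, R. M. (1967), "The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes," *Journal of Functional Analysis*, 1, 290–330.

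Hájek, J. (1972), "Local Asymptotic Minimax and Admissibility in Estimation," in *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 175–194.

Huang, J. Z., Wu, C. O., and Zhou, L. (2004), "Polynomial Spline Estimation and Inference for Varying Coefficient Models With Longitudinal Data," *Statistica Sinica*, 14, 763–788.

Kimeldorf, G. S., and Wahba, G. (1970), "A Correspondence Between Bayesian Estimation on Stochastic Processes and Smoothing by Splines," *The Annals of Mathematical Statistics*, 41, 495–502.

Li, Y. (2011), "Efficient Semiparametric Regression for Longitudinal Data With Nonparametric Covariance Estimation," *Biometrika*, 98, 355–370.

Lin, X., Wang, N., Welsh, A. H., and Carroll, R. J. (2004), "Equivalent Kernels of Smoothing Splines in Nonparametric Regression for Clustered/Longitudinal Data," *Biometrika*, 91, 177–193.

Noack, C., Olma, T., and Rothe, C. (2026), "Inference in Regression Discontinuity Designs With Clustered Data," arXiv:2603.18870.

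Oliveira, R. I. (2016), "The Lower Tail of Random Quadratic Forms With Applications to Ordinary Least Squares," *Probability Theory and Related Fields*, 166, 1175–1194.

Schick, A. (1986), "On Asymptotically Efficient Estimation in Semiparametric Models," *The Annals of Statistics*, 14, 1139–1151.

Shimizu, Y. (2025), "Nonparametric Regression Under Cluster Sampling," *Journal of Econometrics*, 252, 106102.

von Bahr, B., and Esseen, C.-G. (1965), "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$," *The Annals of Mathematical Statistics*, 36, 299–303.

Wang, N. (2003), "Marginal Nonparametric Kernel Regression Accounting for Within-Subject Correlation," *Biometrika*, 90, 43–52.

Wu, C. O., Chiang, C.-T., and Hoover, D. R. (1998), "Asymptotic Confidence Regions for Kernel Smoothing of a Varying-Coefficient Model With Longitudinal Data," *Journal of the American Statistical Association*, 93, 1388–1402.

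Zhang, X., and Wang, J.-L. (2016), "From Sparse to Dense Functional Data and Beyond," *The Annals of Statistics*, 44, 2281–2321.

Zhang, X., and Wang, J.-L. (2018), "Optimal Weighting Schemes for Longitudinal and Functional Data," *Statistics & Probability Letters*, 138, 165–170.
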